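\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newcommand{\mini}{\mathop{\rm minimize}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Lower complexity bounds for regularized Newton methods with generalized regularization terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
{\bf Abstract.}
This paper asks how much a regularized Newton method (RNM) can gain from the choice of its regularization terms on convex functions with Lipschitz continuous Hessians. At each iteration, any deterministic rule may use the values and derivatives seen at the iterates to select any superlinear convex regularizer that is invariant under permutations and sign changes. This covers the quadratic, cubic, trust-region, and elastic net regularizations. We prove that the worst-case error after $N$ unit steps is $\Omega(N^{-7/3})$. Hence no such choice gives the accelerated ${\cal O}(k^{-3})$ rate. If the subproblems are solved to a fixed relative accuracy, however small, the bound becomes $\Omega(N^{-2-\gamma})$ for every $\gamma>0$. In that setting, the exponent $2$ of the cubic RNM is optimal over the whole class.
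}

\section{Introduction} \label{sec:intro}
This paper is concerned with the problem
\begin{align} \label{problem}
\mini_{x \in \R^{n}} \quad f(x),
\end{align}
in which $f$ is convex and its Hessian is Lipschitz continuous.

A regularized Newton method (RNM) for~\eqref{problem} sets $x_{k+1} \coloneqq x_k+d_k$, where $d_k$ solves
\begin{align} \label{subproblem}
\mini_{d \in \R^{n}} \quad \langle \nabla f(x_k), d\rangle + \frac12 \langle \nabla^2 f(x_k)d,d\rangle + \Psi_k(d)
\end{align}
for some regularization term $\Psi_k$. Nesterov and Polyak~\cite{NePo06} obtained the global rate ${\cal O}(k^{-2})$ with a cubic term. Mishchenko~\cite{Mi23} and Doikov and Nesterov~\cite{DoNe24} obtained it with a quadratic term weighted by $\sqrt{\|\nabla f(x_k)\|}$. Building on~\cite{ArYaYa24}, Yamakawa and Yamashita~\cite{YaYa24} introduced the generalized RNM (GRNM), in which
\begin{align} \label{eq:elastic}
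\Psi_k(d) = \frac{\mu_k}{p}\|d\|^p + \rho_k\|d\|_1, \qquad p\in(1,3].
\end{align}
They again arrived at ${\cal O}(k^{-2})$, for every $p$, and left the design of a GRNM with the rate ${\cal O}(k^{-3})$ as future work.

The rates ${\cal O}(k^{-3})$ and ${\cal O}(k^{-7/2})$ are attained by methods that extrapolate~\cite{Ne08,MoSv13,KoGa22,CaHa22}. Doikov~\cite{Do26} recently showed that one momentum term and one linear solve per iteration suffice for ${\cal O}(k^{-3})$. It is natural to ask whether a better regularization term, or a better rule for its parameters, could do the same. For gradient descent, the choice of parameters alone does improve the exponent~\cite{AlPa25}, and the limits of predetermined step sizes were found only recently~\cite{MaCh26,JeHo26}.

Existing lower bounds do not answer the question for RNMs. The bound $\Omega(k^{-7/2})$ of Arjevani, Shamir, and Shiff~\cite{ArShSh19} holds for all deterministic second-order methods, so it cannot separate RNMs from accelerated methods. The exponent $2$ is known to be sharp for particular rules, such as the square-root rule~\cite{WuWaHu26}. The work closest to ours in purpose is that of Cartis, Gould, and Toint~\cite{CaGoTo17}, who proved that cubic regularization is optimal within a class of inexact RNMs. Their result concerns nonconvex problems.

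In this paper, we allow $\Psi_k$ to be an arbitrary symmetric regularizer, chosen anew at each iteration by an arbitrary deterministic rule. Let $L$ be the Lipschitz constant of the Hessian, and let $R$ be the radius of the initial level set. We establish
\begin{description}
\item[(i)] the lower bound $\Omega(LR^3N^{-7/3})$ on the worst-case error of every such method after $N$ iterations (Theorem~\ref{th:exact});
\item[(ii)] the lower bound $\Omega(LR^3N^{-2-\gamma})$, for every $\gamma>0$, when the subproblems are solved to any fixed relative accuracy (Theorem~\ref{th:inexact});
\item[(iii)] the existence of a subspace on which all symmetric regularizers act almost as quadratic ones (Proposition~\ref{prop:section}).
\end{description}
By (i), the acceleration sought in~\cite{YaYa24} cannot be obtained by retuning $p$, $\mu_k$, and $\rho_k$ in their algorithm, or by replacing~\eqref{eq:elastic} with other symmetric terms. By (ii), the optimal exponent for inexact RNMs is exactly $2$. For exact solutions, our results leave the optimal exponent in the interval $[2,7/3]$.

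Section~\ref{sec:pre} proves (iii), and Section~\ref{sec:method} defines the class of methods. Section~\ref{sec:game} constructs the hard function for quadratic regularization. Section~\ref{sec:lower} combines these results to prove (i) and (ii). Section~\ref{sec:conclusion} lists the remaining questions.

Our notation is as follows. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced operator norm, and $B(x,r)$ is the closed Euclidean ball. The $i$-th entry of a vector $w$ is $[w]_i$, and $t_+ \coloneqq \max\{t,0\}$. The subdifferential of $\Psi$ is $\partial\Psi$, and $f^\ast$ is the optimal value of~\eqref{problem}. A constant is called absolute if it depends on no parameter.

\section{Preliminaries} \label{sec:pre}
We call $\Psi\colon\R^n\to\R\cup\{+\infty\}$ a \emph{symmetric regularizer} if it is closed and convex, it is invariant under permutations and sign changes of the entries, $\Psi(0)=0$, and $\Psi(d)/\|d\|\to\infty$ as $\|d\|\to\infty$. We say that $\xi,d\in\R^n$ are \emph{aligned} if
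\begin{align*}
[\xi]_i[d]_i\ge0, \qquad (|[\xi]_i|-|[\xi]_j|)(|[d]_i|-|[d]_j|)\ge0 \qquad \forall i,j.
\end{align*}
If $\xi\in\partial\Psi(d)$, then $\langle\xi,d-Qd\rangle\ge0$ for every signed permutation matrix $Q$. Taking sign changes and signed transpositions shows that $\xi$ and $d$ are aligned. An index maximizing $|[\xi]_i|+|[d]_i|$ then maximizes both terms, and hence
\begin{align} \label{eq:aligned}
\langle\xi,d\rangle\ge\|\xi\|_\infty\|d\|_\infty\ge \|\xi\|\|d\|/n .
\end{align}

The next proposition is used in Section~\ref{sec:lower} to reduce general regularizers to quadratic ones. The idea of taking a random subspace comes from Dvoretzky's theorem and Milman's proof of it~\cite{Dv61,Mi71}.

\begin{proposition} \label{prop:section}
Let $m\ge2$ and $\alpha\in(0,1)$. There exist $n\in\mathbb{N}$, $U\in\R^{n\times m}$ with $U^\top U=I$, and $\alpha'\in(0,1)$ with the following property, where $P\coloneqq I-UU^\top$. If $\Psi$ is a symmetric regularizer, $d\ne0$, $\|Pd\|\le\alpha'\|d\|$, and $\xi\in\partial\Psi(d)$, then some $\lambda\ge0$ satisfies
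\begin{align*}
\|U^\top\xi-\lambda U^\top d\|\le\alpha\lambda\|U^\top d\|.
\end{align*}
\end{proposition}

\begin{proof}
For a unit vector $u\in\R^m$, define the closed convex cone
\begin{align*}
{\cal K}_\alpha(u)\coloneqq\{v\in\R^m;\ \|v-\langle v,u\rangle u\|\le\alpha\langle v,u\rangle\}.
\end{align*}
It suffices to show that $U^\top\xi\in{\cal K}_\alpha(U^\top d/\|U^\top d\|)$. The vector $\xi$ is the integral over $t>0$ of the vectors with entries ${\rm sign}([\xi]_i){\bf 1}\{|[\xi]_i|>t\}$, and each of these is aligned with $d$. Thus we may replace $\xi$ with a nonzero $\zeta\in\{-1,0,1\}^n$ aligned with $d$.

Take a sequence of orthogonal $m\times m$ matrices whose rows $a_1,a_2,\ldots$ are equidistributed on the unit sphere. Independent Haar matrices have this property almost surely. For $n=lm$, let $U$ have the rows $a_i/\sqrt l$, $i\le n$. Then $U^\top U=I$. We claim that, for large $l$,
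\begin{align} \label{eq:claim}
U^\top\zeta\in{\cal K}_{\alpha/2}(u) \quad\mbox{whenever $\|u\|=1$ and $\zeta$ is aligned with $Uu$.}
\end{align}
For such a pair, let $t\coloneqq\min\{|\langle a_i,u\rangle|;\ [\zeta]_i\ne0\}$. Then $[\zeta]_i\langle a_i,u\rangle\ge t$ whenever $[\zeta]_i\neq0$, and $[\zeta]_i={\rm sign}\langle a_i,u\rangle$ whenever $|\langle a_i,u\rangle|>t$. Suppose that~\eqref{eq:claim} fails for infinitely many $l$, and pass to a subsequence of counterexamples along which $(u,t)\to(\bar u,\bar t)$. If $\bar t=1$, every $[\zeta]_ia_i$ eventually lies in ${\cal K}_{\alpha/2}(u)$, and so does their sum. If $\bar t<1$, the set $\{a;\ |\langle a,\bar u\rangle|=\bar t\}$ is a closed null set of the sphere, so equidistribution gives
\begin{align*}
\frac1n\sum_{i=1}^n[\zeta]_ia_i\to\int_{|\langle a,\bar u\rangle|>\bar t}{\rm sign}\langle a,\bar u\rangle\, a\,{\rm d}a .
\end{align*}
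By symmetry, the limit is a positive multiple of $\bar u$. Both cases contradict the failure of~\eqref{eq:claim}.

Fix $l$ for which~\eqref{eq:claim} holds. If no $\alpha'$ were suitable, there would be a single $\zeta$ and unit vectors $d_j$ aligned with it such that $d_j\to Uu$ and $U^\top\zeta\notin{\cal K}_\alpha(U^\top d_j/\|U^\top d_j\|)$. In particular, $U^\top\zeta\ne0$. Since alignment passes to the limit, this contradicts~\eqref{eq:claim}.
\end{proof}

\section{RNMs with symmetric regularization terms} \label{sec:method}
A \emph{rule} is a family of maps that determines a symmetric regularizer $\Psi_k$ from the history
\begin{align*}
\bigl(x_l,\,f(x_l),\,\nabla f(x_l),\,\nabla^2f(x_l)\bigr), \qquad l=0,\ldots,k.
\end{align*}
No continuity or computability is required. The rule may also depend on the dimension, the number $N$ of iterations, and the constants $\tau$, $L$, and $R$ below. Algorithm~\ref{algo} is the resulting method.

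\begin{algorithm}[h] \caption{(RNM with symmetric regularization)} \label{algo}
\begin{algorithmic}[1]
\State Let a rule, a point $x_0\in\R^n$, and a tolerance $\tau\in[0,1)$ be given. Put $k\coloneqq0$.
\State Evaluate $f$, $\nabla f$, and $\nabla^2f$ at $x_k$, and obtain $\Psi_k$ from the rule. \label{line:rule}
\State Find $d_k\in\R^n$ and $\xi_k\in\partial\Psi_k(d_k)$ such that
\begin{align} \label{eq:residual}
\|\nabla f(x_k)+\nabla^2f(x_k)d_k+\xi_k\|\le\tau\min\{\|\nabla f(x_k)\|,\|\xi_k\|\}.
\end{align}
\State Put $x_{k+1}\coloneqq x_k+d_k$, increase $k$ by one, and return to Line~\ref{line:rule}.
\end{algorithmic}
\end{algorithm}

For $\tau=0$, condition~\eqref{eq:residual} says that $d_k$ solves~\eqref{subproblem}. A solution exists because $\Psi_k$ is superlinear. If there are several, the rule also selects one. For $\tau>0$, \eqref{eq:residual} is the residual condition of~\cite[(2.2)]{CaGoTo17}, written for general regularizers. Any sequence that Algorithm~\ref{algo} can produce is called a \emph{run}.

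\begin{remark}
The class contains the algorithm of~{\rm\cite{YaYa24}} with arbitrary adaptive choices of $p>1$, $\mu_k>0$, and $\rho_k\ge0$. It also contains trust regions in any $L^p$ norm and sums of all these terms. The values $f(x_k)$ need not decrease. The class does not contain randomized rules, step sizes other than one, or line searches and acceptance tests that evaluate $f$ at points that are then discarded.
\end{remark}

We work with pairs $(f,x_0)$ that satisfy the following conditions. They imply the assumptions made on the problem in the global analysis of~\cite{YaYa24}.
\begin{description}
\item[(A1)] The function $f$ is convex, and $\|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|$ for all $x,x'\in\R^n$.
\item[(A2)] The level set $\{x;\ f(x)\le f(x_0)\}$ is contained in $B(0,R)$.
\end{description}
The exponent $2$ is attained for every tolerance. This follows from the standard analysis of the cubic RNM~\cite{NePo06}, which we reproduce in Appendix~\ref{app}.

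\begin{lemma} \label{lem:upper}
Suppose that {\rm(A1)} and {\rm(A2)} hold, and let $\Psi_k(d)=\frac{L}{3(1-\tau)}\|d\|^3$. Then every run satisfies $f(x_k)-f^\ast\le6144(1-\tau)^{-3}LR^3k^{-2}$ for all $k\ge1$.
\end{lemma}

\section{A hard function for quadratic regularization} \label{sec:game}
In this section, the regularization term is $\frac{\lambda_k}{2}\|d\|^2$ with arbitrary $\lambda_k>0$. We use a resisting oracle in the sense of Nemirovski and Yudin~\cite{NeYu83}: the function is modified after each step, but never near an earlier iterate.

\begin{proposition} \label{prop:game}
Let $\tau\in[0,1)$ and $\gamma\in(0,\frac13]$, where $\gamma=\frac13$ if $\tau=0$. There are absolute constants $L_0,\eta>0$ and a constant $C=C(\tau,\gamma)\ge1$ with the following property. For each $N\in\mathbb{N}$, there are $m\ge2$ and a procedure that, for $k=0,\ldots,N$, determines $F_k\colon\R^m\to\R$ and $z_k,e_k\in\R^m$ from arbitrary numbers $\lambda_0,\ldots,\lambda_{k-1}>0$, such that
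\begin{align} \label{eq:step}
z_{k+1}=z_k-(\nabla^2F_k(z_k)+\lambda_kI)^{-1}(\nabla F_k(z_k)-e_k) \qquad (k<N).
\end{align}
Moreover, with $Z_k\coloneqq\max_{l\le k}\|z_l\|$ and $\varepsilon_k\coloneqq1/(2Z_k)$, the following hold:
\begin{description}
\item[{\rm(a)}] $F_k$ is convex and nonnegative, it vanishes near the origin, $\nabla^2F_k$ is $L_0$-Lipschitz, and $\|\nabla F_k\|\le4\sqrt mZ_k^2$ on $\R^m$;
\item[{\rm(b)}] $F_k=F_{k-1}$ on $B(z_l,\varepsilon_k)$ for every $l<k$;
\item[{\rm(c)}] $\{z;\ F_k(z)\le F_k(z_0)\}\subset B(0,CN^{1+\gamma})$, and $F_k\ge N^{1+2\gamma}$ on $B(z_k,\varepsilon_k)$;
\item[{\rm(d)}] there is a unit vector $v_k$ orthogonal to $e_k$ such that, for all $z\in B(z_k,\varepsilon_k)$,
\begin{align*}
\nabla^2F_k(z)v_k=0, \qquad \langle\nabla F_k(z),v_k\rangle\ge\eta/8, \qquad \|e_k\|\le\tau\langle\nabla F_k(z),v_k\rangle.
\end{align*}
\end{description}
\end{proposition}

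The idea is as follows. The iterate starts high on a \emph{ramp}, a coordinate along which the function is almost linear. To descend quickly, the method must use a small $\lambda_k$. Around each iterate we place thin terms, called \emph{deflectors}, which barely change the gradient but tilt the null space of the Hessian. A step with a small $\lambda_k$ then moves sideways into an unexplored coordinate, where we erect a new ramp. A potential function will show that the new ramps make up for the progress of the long step.

We fix $K\coloneqq2^{12}$, $\omega\coloneqq2^{-10}$, $\eta\coloneqq10^{-10}K^{-3}$, and the least integer $J$ with $4^{J-1}\eta^2\ge1$. Let $c_0\coloneqq\eta^3/300$ if $\tau=0$, and $c_0\coloneqq\tau\eta^3/8$ otherwise. Choose $T\ge500$ with $c_0T^\gamma\ge10^7K^{3J}$, and put
\begin{gather*}
V_0\coloneqq4000(T+1)N, \qquad Y_0\coloneqq V_0^{1+\gamma}, \qquad \sigma_0\coloneqq V_0^\gamma, \\
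m\coloneqq11(JN+1)(N+1)+1.
\end{gather*}

\paragraph{Guards.}
Let $\beta$ be the convex function with $\beta''(t)=(1-|t|)_+$ and $\beta(t)=t_+$ for $|t|\ge1$. For $\sigma>0$, define
\begin{align*}
\Gamma_\sigma(y)\coloneqq\sigma^{3/2}\beta\bigl((y-2)/\sqrt\sigma-1\bigr).
\end{align*}
This function vanishes for $y\le2$ and equals $\sigma(y-2-\sqrt\sigma)$ for $y\ge2+2\sqrt\sigma$. Since $\beta(t-1)=t^3/6$ on $[0,1]$, convexity gives
\begin{align} \label{eq:guard}
\Gamma_\sigma(y)\ge\tfrac1{48}\min\{y^3,\sigma y\} \qquad \forall y\ge4.
\end{align}
We start from the sum of the $2m$ \emph{guards} $\Gamma_{\sigma_0}(\pm[z]_i)$.

\paragraph{Ramps.}
A ramp occupies a signed coordinate $y=y(z)=\pm[z]_i$. It has a \emph{level} $j\in\{0,1,\ldots\}$ and a \emph{size} $V$, which determine
\begin{align} \label{eq:param}
r\coloneqq K^j, \qquad Y\coloneqq rV^{1+\gamma}, \qquad \sigma\coloneqq r^2V^\gamma, \qquad \delta\coloneqq rV^{(\gamma-1)/2}.
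\end{align}
Note that $\delta^2=\sigma/V$ and $Y/V=\sigma/r$. To \emph{erect} a ramp of level $j$ on a coordinate at the point $z_k$, we choose the sign and $V$ so that $y(z_k)=Y$, and replace the guard $\Gamma_{\sigma_0}(y)$ with
\begin{align} \label{eq:ramp}
\Gamma_\sigma(y)+a\sqrt\sigma\,\beta\bigl((y-b)/\sqrt\sigma\bigr)+\Gamma_{\sigma_0}(y-Y),
\end{align}
where initially $a\coloneqq\sigma$ and $b\coloneqq Y/2$. The new ramp is \emph{live} and has the \emph{credit} $\kappa\coloneqq V/1000$. A ramp may later be \emph{retired}, after which its terms stay in the function unchanged.

\paragraph{Deflectors.}
Fix a smooth odd function $\chi$ that is concave on $[0,\infty)$, equals the identity on $[-1,1]$, and is constant on $[2,\infty)$. Then $|\chi|\le2$, and $\psi(t)\coloneqq|t|-|\chi(t)|$ is smooth with $\psi''=|\chi''|$. Define
\begin{align*}
S(s,t)\coloneqq\tfrac12\beta(s-2+\eta\chi(t))+\tfrac12\beta(s+2-\eta\chi(t))+\eta\psi(t).
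\end{align*}
The Hessian of $S$ consists of two positive semidefinite rank-one terms and a term in the $(t,t)$ entry. The latter is at least $\eta|\chi''|/2$ because $0\le\beta'\le1$. Hence $S$ is convex. It is also nonnegative, and its Hessian is Lipschitz continuous. Furthermore,
\begin{align} \label{eq:S}
S(s,t)=s_++\eta\psi(t) \qquad \mbox{if } |s|\ge4,
\end{align}
and $S(s,t)-\eta|t|$ depends only on $s$ in each of the regions $t\ge2$ and $t\le-2$.

To \emph{attach} a deflector to a ramp at a position $c$, we take an unused coordinate $w$ and add the term
\begin{align*}
\delta^3S\bigl((y-c)/\delta,\ w/\delta\bigr).
\end{align*}
At the same time, we replace $(a,b)$ in~\eqref{eq:ramp} with the pair $(a',b')$ given by
\begin{align} \label{eq:compensate}
a'=a-\delta^2, \qquad a'b'=ab-\delta^2c.
\end{align}
The deflector is \emph{near} at $z_k$ if $|y(z_k)-c|<5\delta$.

\paragraph{The procedure.}
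Let $z_0\coloneqq(Y_0,0,\ldots,0)$, and erect a ramp of level $0$ on the first coordinate. Its size is $V_0$. All other coordinates are unused. For $k=0,\ldots,N$, perform the following steps, stopping after Step~2 when $k=N$.
\begin{description}
\item[Step 1.] To each live ramp, attach a deflector at every $c\in\delta\mathbb{Z}$ with $|y(z_k)-c|<5\delta$ at which it has none. Call the resulting function $F_k$.
\item[Step 2.] For each live ramp, take one more unused coordinate, called its \emph{error coordinate}, and set the corresponding entry of $e_k$ to $\tau\eta\sigma/8$. The other entries of $e_k$ are zero.
\item[Step 3.] Given $\lambda=\lambda_k$, compute $z_{k+1}$ by~\eqref{eq:step}. For each live ramp, define its \emph{load} $\theta$, its \emph{target level} $j'$, and its \emph{charge} $q$ by
\begin{align*}
(\theta,j')\coloneqq\begin{cases}(\eta^2r/\lambda,\ j+1)&\mbox{if }\lambda\le\eta^2\delta,\\(r/\lambda,\ j+J)&\mbox{if }\lambda>\eta^2\delta,\end{cases} \qquad q\coloneqq\min\{\theta,\kappa\}.
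\end{align*}
Put $K'\coloneqq K^{j'-j}$. The ramp is \emph{light} if $q<Tr^{3/4}$. A ramp that is not light is \emph{covered} if level $j'$ has a live ramp with credit at least $K'q$, and \emph{productive} otherwise.
\item[Step 4.] Reduce each credit by $1+\theta$, and retire the ramps whose credit is no longer positive. Then, for each level that is the target of a productive ramp, retire the ramp of that level, if any, and erect a new one at $z_{k+1}$ on the coordinate given by Lemma~\ref{lem:offer} below. If two productive ramps have the same target, use the coordinate with the larger absolute value.
\end{description}
Each level has at most one live ramp, and no level exceeds $JN$. Each live ramp takes at most $11$ coordinates in Steps~1 and~2, so $m$ coordinates suffice. An unused coordinate appears only in its guards and therefore stays zero.

We will prove by induction that, after Step~1, every live ramp has the following properties.
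\begin{description}
\item[(I1)] $V\ge10^6r^{3/4}$, and $|y(z_l)|\le1$ at all points preceding the one at which the ramp was erected.
\item[(I2)] From that point on, $y(z_l)$ is decreasing, and $y(z_k)\ge0.97Y$. The ramp has at most $V/50$ deflectors.
\item[(I3)] The coordinate $w$ of each near deflector carries no ramp, and $|w(z_l)|\le\delta/V$ for all $l\le k$.
\end{description}
By (I1), \eqref{eq:param}, and $\gamma\le\frac13$, we have
\begin{align} \label{eq:scales}
1/Y\le\delta\le r\le\sqrt\sigma\le Y/V, \qquad \delta/V\le rV^{-4/3}\le1.
\end{align}
Since $Y\le Z_k$, it follows that $\varepsilon_k\le\frac12\min\{1,\delta\}$. By (I2), all positions $c$ lie in $[0.9Y,1.1Y]$, and~\eqref{eq:compensate} gives
\begin{align} \label{eq:ab}
0.98\sigma\le a\le\sigma, \qquad Y/4\le b\le Y/2.
\end{align}

In the next three lemmas, we assume (I1)--(I3) at the index $k$ and fix a live ramp. Let $w_i$ be the coordinates of its near deflectors, of which there are at most ten. Let $E_y$ and $E_i$ be the unit vectors corresponding to $y$ and $w_i$.

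\begin{lemma} \label{lem:local}
On $B(z_k,\varepsilon_k)$, the function $F_k$ is the sum of a function of $(y,(w_i))$ and a function of the other coordinates. The partial derivatives $g$ and $g_i$ of the former with respect to $y$ and $w_i$, and its Hessian $H$, satisfy
\begin{align*}
\sigma\le g\le3\sigma, \qquad |g_i|\le\eta\delta^2, \qquad H=\sum_ih_i(E_y+s_i\eta E_i)(E_y+s_i\eta E_i)^\top,
\end{align*}
where $0\le h_i\le\delta/2$ and the signs $s_i\in\{-1,1\}$ are constant on the ball. At $z_k$, we have $\max_ih_i\ge\delta/5$.
\end{lemma}

\begin{proof}
By~\eqref{eq:scales} and~\eqref{eq:ab}, the function~\eqref{eq:ramp} is affine on the ball, with slope $\sigma+a$. The guards of $-y$ and of $\pm w_i$ vanish there. A deflector of the ramp that is not near has $y\le c-4\delta$, so it does not depend on $y$ by~\eqref{eq:S}. The ramp may itself occupy the coordinate of a deflector of a lower-level ramp. The width $\delta'$ of that deflector satisfies $\delta'\le r\le y/2$. Hence it equals $\eta\delta'^2y$ plus a function of another coordinate, and $\eta\delta'^2\le\sigma$.

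For a near deflector, we have $|w_i|\le\delta$, so $\chi$ is the identity and $\psi=0$. It contributes a number in $[0,\delta^2]$ to $g$, and $|g_i|\le\eta\delta^2$. By~\eqref{eq:compensate}, these contributions to $g$ add up to at most $\sigma-a$. Put $s_i\coloneqq1$ if $y(z_k)\ge c$, and $s_i\coloneqq-1$ otherwise. On the ball, only the first $\beta$-term of $S$ can have curvature if $s_i=1$, and only the second if $s_i=-1$. This gives the form of $H$. Finally, some position satisfies $|(y(z_k)-c)/\delta-2|\le\frac12$, and there $\beta''\ge\frac12-\eta\ge\frac25$.
\end{proof}

\begin{lemma} \label{lem:step}
Let $\pi\coloneqq y(z_k)-y(z_{k+1})$ and $u_i\coloneqq w_i(z_{k+1})-w_i(z_k)$. Then the following hold:
\begin{description}
\item[{\rm(a)}] $0<\pi\le24\theta Y/V$;
\item[{\rm(b)}] if $\pi<10\delta$, then $|u_i|\le\pi/(10V)$ for all $i$;
\item[{\rm(c)}] if $\lambda\le r$, then $\pi\ge10\delta$ and $\max_i|u_i|\ge\frac{\eta\sigma}{300\lambda}\min\{1,\frac\delta\lambda\}$.
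\end{description}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}, the system~\eqref{eq:step} splits, and $e_k$ vanishes on the block $(y,(w_i))$. Put $\nu_i\coloneqq h_i/(\lambda+\eta^2h_i)$. Solving the equations for $u_i$ and substituting them into the equation for $\pi$ gives
\begin{align} \label{eq:solve}
u_i=\frac{s_i\eta h_i\pi-g_i}{\lambda+\eta^2h_i}, \qquad \lambda\pi\Bigl(1+\sum_i\nu_i\Bigr)=g-\eta\sum_is_i\nu_ig_i .
\end{align}
Since $\nu_i\le\eta^{-2}$, we have $|\eta\nu_ig_i|\le\sigma/V$, so the last expression lies in $[\sigma/2,4\sigma]$. Let $h\coloneqq\max_ih_i$ and $\nu\coloneqq\max_i\nu_i=h/(\lambda+\eta^2h)$. Then
\begin{align} \label{eq:pi}
\frac{\sigma}{20(\lambda+\delta)}\le\frac{\sigma}{20\lambda(1+\nu)}\le\pi\le\frac{4\sigma}{\lambda(1+\nu)} .
\end{align}
If $\lambda\le\eta^2\delta$, then $h\ge\delta/5$ implies $\nu\ge1/(6\eta^2)$. Together with $Y/V=\sigma/r$, this proves (a) in both cases of Step~3.

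If $\pi<10\delta$, then~\eqref{eq:pi} gives $\lambda+\delta>V\delta/200$. Hence $\lambda\ge V\delta/400\ge\delta$ and $\pi\ge\sigma/(40\lambda)$. Item (b) follows from
\begin{align*}
|u_i|\le\frac{\eta}{\lambda}\Bigl(\frac{\delta\pi}{2}+\frac\sigma V\Bigr)\le\frac{240\eta\pi}{V}.
\end{align*}

If $\lambda\le r$, then $\pi\ge\sigma/(40r)=\delta V^{(1+\gamma)/2}/40\ge10\delta$, and so $h\pi\ge2\delta^2$. For an index with $h_i=h$, \eqref{eq:solve} and~\eqref{eq:pi} yield
\begin{align*}
|u_i|\ge\frac{\eta\nu\pi}2\ge\frac{\eta\sigma}{40\lambda}\cdot\frac{\nu}{1+\nu}\ge\frac{\eta\sigma}{40\lambda}\cdot\frac{h}{\lambda+2h}\ge\frac{\eta\sigma}{40\lambda}\cdot\frac{\delta}{5\lambda+2\delta},
\end{align*}
which implies (c).
\end{proof}

\begin{lemma} \label{lem:offer}
Suppose that the ramp is not light. Then $\lambda\le r$. Moreover, one of the $w_i$ or the error coordinate has the property that a ramp of level $j'$ erected on it at $z_{k+1}$ satisfies {\rm(I1)} and has credit at least $2K'q$.
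\end{lemma}

\begin{proof}
We have $r/\lambda\ge\theta\ge q\ge T$, so $\lambda\le r$. We first show that one of these coordinates moves by at least
\begin{align} \label{eq:move}
10^7K'^3rq^{1+\gamma}.
\end{align}
If $\lambda\le\eta^2\delta$, Lemma~\ref{lem:step}(c) gives a move of at least $rV^\gamma\theta/(300\eta)\ge rq^{1+\gamma}/(300\eta)$. This exceeds~\eqref{eq:move} by the choice of $\eta$.

Now let $\lambda>\eta^2\delta$. If $\tau=0$, then $\gamma=\frac13$ and $\sigma\delta=r^3$. Lemma~\ref{lem:step}(c) gives a move of at least
\begin{align*}
\frac{\eta^3\sigma\delta}{300\lambda^2}=c_0r\theta^2\ge c_0r\theta^{1+2\gamma}.
\end{align*}
If $\tau>0$, we use $\eta^2\theta<r/\delta\le\sqrt V$. The error coordinate moves by
\begin{align*}
\frac{\tau\eta\sigma}{8\lambda}=\frac{\tau\eta}{8}rV^\gamma\theta\ge c_0r\theta^{1+2\gamma}.
\end{align*}
In both cases, the move is at least $c_0T^\gamma rq^{1+\gamma}$, which is at least~\eqref{eq:move} by the choice of $T$.

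By (I3) and~\eqref{eq:scales}, the coordinate has absolute value at most one at $z_0,\ldots,z_k$. Its absolute value at $z_{k+1}$ is therefore at least $K'r(2000K'q)^{1+\gamma}$. Thus the size of the new ramp is at least $2000K'q\ge10^6(K'r)^{3/4}$.
\end{proof}

Let $\kappa_j$ be the credit of the live ramp of level $j$, with $\kappa_j\coloneqq0$ if there is none. We use the potential $\Phi\coloneqq\sum_j\omega^j\kappa_j$.

\begin{lemma} \label{lem:potential}
Properties {\rm(I1)--(I3)} hold for all $k\le N$. Each execution of Step~{\rm4} decreases $\Phi$ by at most $4T+2$.
\end{lemma}

\begin{proof}
The properties are clear for $k=0$. Assume them up to the index $k$. A ramp erected at $z_{k+1}$ satisfies (I1) by Lemma~\ref{lem:offer}, and it satisfies (I2) and (I3) trivially. For an older ramp that is still live, the sum of $1+\theta$ over its steps is less than $V/1000$. Hence $y(z_{k+1})\ge0.976Y$ by Lemma~\ref{lem:step}(a), and the ramp has at most $10(V/1000+1)\le V/50$ deflectors. If one of them is near at $z_{k+1}$, then $y$ has decreased by less than $10\delta$ since it was attached. Lemma~\ref{lem:step}(b) applies to all the intervening steps and gives $|w|\le\delta/V$. By Lemmas~\ref{lem:step}(c) and~\ref{lem:offer}, the ramp was light in these steps, so no ramp was erected on $w$. This completes the induction.

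Next, consider one step, and let $q_j$ be the charge at level $j$. Split $Q\coloneqq\sum_j\omega^jq_j$ into the contributions $Q_{\rm l}$, $Q_{\rm c}$, and $Q_{\rm p}$ of the light, covered, and productive ramps. Since $\omega K^{3/4}=\frac12$, we have $Q_{\rm l}\le2T$.

Let level $j$ be covered. The load at its target is at least $\eta^2K^{j'}/\lambda$, and the credit there is at least $K'q_j$. Hence $q_{j'}\ge Kq_j$ if $j'=j+1$, and $q_{j'}\ge\eta^2K^Jq_j$ if $j'=j+J$. Since $\omega K=4$ and $4^J\eta^2\ge4$, both cases give $\omega^{j'}q_{j'}\ge4\omega^jq_j$. Each level is the target of at most two levels, so $4Q_{\rm c}\le2Q$. Therefore
\begin{align} \label{eq:Q}
Q\le2Q_{\rm l}+2Q_{\rm p}\le4T+2Q_{\rm p}.
\end{align}

The reduction of the credits lowers $\Phi$ by at most $\sum_j\omega^j(1+q_j)\le2+Q$. If level $j$ is productive, the replacement at its target raises $\Phi$ by at least $\omega^{j'}K'q_j\ge4\omega^jq_j$. Each replacement is counted at most twice, so the total gain is at least $2Q_{\rm p}$. The assertion now follows from~\eqref{eq:Q}.
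\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
(a) Every term of $F_k$ is convex and nonnegative and vanishes near the origin. By the scaling of the terms, each has a Hessian that is Lipschitz with an absolute constant. Let $z$ and $z'$ be closer to each other than the smallest width $\delta$. By~\eqref{eq:S}, all but at most ten deflectors of each ramp are, on the segment $[z,z']$, an affine function plus a function of $w$ alone. Up to affine functions, each coordinate thus appears in a bounded number of terms on the segment. Summing over the terms gives $|\langle(\nabla^2F_k(z)-\nabla^2F_k(z'))v,v\rangle|\le L_0\|z-z'\|\|v\|^2$ with an absolute constant $L_0$. Subdividing segments extends this to all $z$ and $z'$.

A ramp and its deflectors contribute at most $2\sigma+\sigma_0$ to the derivative in $y$. A deflector contributes at most $2\eta\delta^2\le\sigma$ to the absolute value of the derivative in $w$. Every ramp has $\sigma\le Y^2\le Z_k^2$, so each partial derivative of $F_k$ is bounded by $4Z_k^2$.

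(b) Erecting a ramp changes nothing in the region $y\le2$, which contains the balls in question by (I1). Next, consider a deflector attached at the index $k$, and let $l<k$. On $B(z_l,\varepsilon_k)$, we have $|w|\le\delta$. By (I1) and (I2), we also have either $y\le2$ or $y\ge c+4\delta$ there, because the position $c$ was not within $5\delta$ of $y$ before. In the first case, the deflector and the middle term of~\eqref{eq:ramp} vanish. In the second, \eqref{eq:S}, \eqref{eq:compensate}, and~\eqref{eq:ab} show that their sum is $\delta^2(y-c)+a'(y-b')=a(y-b)$, which is the previous value of the middle term.

(c) Put $\varphi(y)\coloneqq\sigma_0\min\{y,y^2/Y_0\}$. By~\eqref{eq:guard}, a guard is at least $\varphi(y)/48$ for $y\ge4$. Every ramp satisfies $\sigma\ge\sigma_0\min\{1,Y/Y_0\}$. Indeed, $\sigma\ge\sigma_0$ if $V\ge V_0$, and $\sigma/Y=r/V\ge\sigma_0/Y_0$ otherwise. Using the first term of~\eqref{eq:ramp} for $4\le y\le4Y$ and the last for $y\ge4Y$, we see that~\eqref{eq:ramp} is at least $\varphi(y)/192$. Since $F_k(z_0)=F_0(z_0)\le2\sigma_0Y_0$, every $z$ in the level set satisfies
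\begin{align*}
\sum_{i:\,|[z]_i|\ge4}\min\bigl\{|[z]_i|/Y_0,\ [z]_i^2/Y_0^2\bigr\}\le384 .
\end{align*}
Hence $\|z\|\le4\sqrt m+404Y_0\le CN^{1+\gamma}$.

By Lemma~\ref{lem:potential}, we always have $\Phi\ge(4T+4)N-(4T+2)N=2N$. Since $\sum_j\omega^j\le2$, some live ramp has $\kappa\ge N$, and hence $V\ge1000N$. On $B(z_k,\varepsilon_k)$, this ramp gives $F_k\ge\Gamma_\sigma(y)\ge\sigma Y/2\ge N^{1+2\gamma}$.

(d) For each live ramp, let $v\coloneqq\eta E_y-\sum_is_iE_i$. Then $\|v\|\le4$. By Lemma~\ref{lem:local}, $\nabla^2F_k(z)v=0$ and $\langle\nabla F_k(z),v\rangle\ge\eta\sigma/2$ on the ball. These vectors are orthogonal to each other and to $e_k$. Let $v_k$ be the normalized sum of the vectors $\sigma v$, and let $\Sigma^2$ be the sum of $\sigma^2$ over the live ramps. Then $\Sigma\ge1$, $\langle\nabla F_k(z),v_k\rangle\ge\eta\Sigma/8$, and $\|e_k\|=\tau\eta\Sigma/8$.
\end{proof}

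\section{Lower bounds for Algorithm~\ref{algo}} \label{sec:lower}
We can now state and prove the main results.

\begin{theorem} \label{th:exact}
Let $\tau=0$. There is an absolute constant $c>0$ such that, for every $N\in\mathbb{N}$, some dimension $n$ has the following property. For all $L,R>0$ and every rule on $\R^n$, there is a pair $(f,x_0)$ satisfying {\rm(A1)} and {\rm(A2)} for which Algorithm~{\rm\ref{algo}} yields
\begin{align*}
\min_{0\le k\le N}f(x_k)-f^\ast\ge\frac{cLR^3}{N^{7/3}} .
\end{align*}
\end{theorem}

\begin{theorem} \label{th:inexact}
Let $\tau\in(0,1)$ and $\gamma>0$. There is a constant $c=c(\tau,\gamma)>0$ such that, for every $N\in\mathbb{N}$, some dimension $n$ has the following property. For all $L,R>0$ and every rule on $\R^n$, there are a pair $(f,x_0)$ satisfying {\rm(A1)} and {\rm(A2)} and a run of Algorithm~{\rm\ref{algo}} such that
\begin{align*}
\min_{0\le k\le N}f(x_k)-f^\ast\ge\frac{cLR^3}{N^{2+\gamma}} .
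\end{align*}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{th:exact} and~\ref{th:inexact}]
We put $\gamma\coloneqq\frac13$ if $\tau=0$, and we may assume $\gamma\le\frac13$ otherwise. Items (a)--(d) below refer to Proposition~\ref{prop:game}. The class of rules and condition~\eqref{eq:residual} are invariant under rescaling of $x$ and $f$. It is therefore enough to treat $L=L_0+11$ and $R=2CN^{1+\gamma}$, and to achieve
\begin{align} \label{eq:goal}
f^\ast=0, \qquad f(x_k)\ge N^{1+2\gamma} \quad (k=0,\ldots,N).
\end{align}

\emph{Constants.} Define
\begin{gather*}
D_0\coloneqq CN^{1+\gamma}, \qquad D_{k+1}\coloneqq20\cdot4^Nm(D_k+1), \qquad D\coloneqq D_N+1, \\
G_k\coloneqq4\sqrt m(D_k+1)^2, \qquad A\coloneqq2\cdot4^ND^2 .
\end{gather*}
Choose $\alpha\in(0,1)$ so small that $\Delta_0=0$ and
\begin{align} \label{eq:recursion}
\Delta_{k+1}\le(1+96L_0D^2/\eta)\Delta_k+2D\alpha
\end{align}
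imply $\Delta_k\le1/(4D)$ for all $k\le N$. Take $n$, $U$, $P$, and $\alpha'$ from Proposition~\ref{prop:section}. None of these depends on the rule.

We start from $x_0\coloneqq Uz_0$ and write $y_k\coloneqq U^\top x_k$ and $u_k\coloneqq U^\top d_k$. At $x_k$, the algorithm receives the data of a function
\begin{align} \label{eq:f}
x\mapsto F(U^\top x)+\tfrac M2\|Px\|^2 ,
\end{align}
where $F$ is convex and $M$ is chosen below. The step $d_k$ solves~\eqref{subproblem} with a vector $Ue$ subtracted from the gradient. The pair $(F,e)$ will depend on $k$, and $e=0$ if $\tau=0$. Thus some $\xi_k\in\partial\Psi_k(d_k)$ satisfies
\begin{align} \label{eq:opt}
\nabla F(y_k)+\nabla^2F(y_k)u_k+U^\top\xi_k=e, \qquad MPx_{k+1}+P\xi_k=0 .
\end{align}
We will always have $\|\nabla F(y_k)-e\|\le A$. Then~\eqref{eq:opt} and convexity give $\langle\xi_k,d_k\rangle\le(A+M\|Px_k\|)\|d_k\|$. By~\eqref{eq:aligned} and the second equation of~\eqref{eq:opt},
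\begin{align*}
M\|Px_{k+1}\|\le n(A+M\|Px_k\|),
\end{align*}
which is trivially true if $d_k=0$. Hence $M\|Px_k\|\le(2n)^NA$ for $k\le N$. We fix $M\ge2F_0(z_0)$ so large that this bound implies
\begin{align} \label{eq:P}
\|Pd_k\|\le\alpha\alpha', \qquad M\|Px_k\|^2\le1 .
\end{align}

\emph{First phase.} This phase lasts as long as $\|y_k\|\le D_k$, which holds for $k=0$ by (c). We use $(F,e)=(F_k,e_k)$ and choose $\lambda_k$ after seeing $d_k$. We show by induction that $\Delta_k\coloneqq\|y_k-z_k\|$ satisfies~\eqref{eq:recursion}.

Suppose that $\|y_l\|\le D_l$ and $\Delta_l\le1/(4D)$ for all $l\le k$, where $k<N$. Then $Z_k\le D_k+1\le D$, so each $y_l$ is an interior point of $B(z_l,\varepsilon_k)$. By (a) and (d), $\|\nabla F_k(y_k)-e_k\|\le2G_k\le A$. Multiplying the first equation of~\eqref{eq:opt} by $v_k$ gives
\begin{align} \label{eq:xi}
\|\xi_k\|\ge\|U^\top\xi_k\|\ge\langle\nabla F_k(y_k),v_k\rangle\ge\eta/8 .
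\end{align}
The gradient of~\eqref{eq:f} at $x_k$ also has norm at least $\langle\nabla F_k(y_k),v_k\rangle$. The residual is $Ue_k$, so (d) shows that~\eqref{eq:residual} holds.

If $\|y_{k+1}\|>D_{k+1}$, we go to the second phase. Otherwise $\|u_k\|\le2D$, and there are two cases. If $\|d_k\|\le\alpha$, we choose $\lambda_k$ so large that $\|z_{k+1}-z_k\|\le\alpha$, and~\eqref{eq:recursion} follows. If $\|d_k\|>\alpha$, then $\|Pd_k\|\le\alpha'\|d_k\|$ by~\eqref{eq:P}, and we take $\lambda_k$ from Proposition~\ref{prop:section}. Since $\|U^\top\xi_k\|\le2\lambda_k\|u_k\|$, \eqref{eq:xi} gives $\lambda_k\ge\eta/(32D)$. By (a), $\|\nabla^2F_k\|\le L_0D$ on $B(0,D)$. Replacing $y_k$ with $z_k$ thus changes the first equation of~\eqref{eq:opt} by at most $3L_0D\Delta_k$. Comparing with~\eqref{eq:step}, we obtain
\begin{align*}
\bigl\|(\nabla^2F_k(z_k)+\lambda_kI)(u_k-(z_{k+1}-z_k))\bigr\|\le3L_0D\Delta_k+\alpha\lambda_k\|u_k\| ,
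\end{align*}
and division by $\lambda_k$ gives~\eqref{eq:recursion}.

If the first phase reaches $k=N$, let $f$ be~\eqref{eq:f} with $F=F_N$. By (b), all the data given to the algorithm are those of $f$. By (a) and (c), \eqref{eq:goal} holds.

\emph{Second phase.} Let $k<N$ be the first index with $s\coloneqq\|y_{k+1}\|>D_{k+1}$. We now fix $f$ as~\eqref{eq:f} with
\begin{align*}
F\coloneqq F_k+\Theta, \qquad \Theta(y)\coloneqq\frac{D_{k+1}^2}{3s^2}(\|y\|-D_k)_+^3 ,
\end{align*}
and solve all later subproblems exactly. The function $\Theta$ is convex, and direct differentiation shows that its Hessian is $11$-Lipschitz. It vanishes with its first two derivatives at $y_0,\ldots,y_k$. Hence the earlier data are those of $f$, and~\eqref{eq:goal} holds up to the index $k$.

Let $k<l\le N$, and suppose that $t\coloneqq\|y_l\|\in[4^{-N}s,2^Ns]$. Then $t\ge20D_k$, and $\nabla\Theta(y_l)=b\widehat y$ with $\widehat y\coloneqq y_l/t$ and
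\begin{align*}
90G_k\le b=\frac{D_{k+1}^2(t-D_k)^2}{s^2}\le4^ND^2, \qquad \nabla^2\Theta(y_l)\succeq\frac bt(I+\widehat y\widehat y^\top).
\end{align*}
Since $\|\nabla F_k\|\le G_k$, we have $\|\nabla F(y_l)\|\le A$. Moreover,
\begin{align*}
f(x_l)\ge\Theta(y_l)=b(t-D_k)/3\ge D_0^3\ge N^{1+2\gamma}.
\end{align*}
If $l<N$, then $\langle\xi_l,d_l\rangle\ge0$, \eqref{eq:opt}, and~\eqref{eq:P} give
\begin{align*}
\langle\nabla F(y_l)+\nabla^2F(y_l)u_l,u_l\rangle\le-M\langle Px_l+Pd_l,Pd_l\rangle\le\tfrac M4\|Px_l\|^2\le1 .
\end{align*}
Put $\bar u\coloneqq u_l/t$ and divide by $bt$. It follows that
\begin{align*}
\langle\bar u,\widehat y\rangle+\langle\bar u,\widehat y\rangle^2+\|\bar u\|^2\le(\|\bar u\|+1)/90 .
\end{align*}
The first two terms add up to at least $-\frac14$, so $\|\bar u\|\le\frac34$ and $t/4\le\|y_{l+1}\|\le2t$. By induction, all of $\|y_{k+1}\|,\ldots,\|y_N\|$ lie in $[4^{-N}s,2^Ns]$, which proves~\eqref{eq:goal}.

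In either outcome, $f$ satisfies (A1) with $L=L_0+11$. If $f(x)\le f(x_0)=F_0(z_0)$, then $\|U^\top x\|\le CN^{1+\gamma}$ by (c), and $\|Px\|\le1$ by the choice of $M$. Thus (A2) holds as well.
\end{proof}

\begin{remark}
If every $\Psi_k$ is a function of $\|d\|$, as in the classical, cubic, and Euclidean trust-region RNMs, then the conclusion of Proposition~{\rm\ref{prop:section}} holds with $U=I$. In this case, both theorems hold in dimension $n=m={\cal O}(N^2)$. For general symmetric regularizers, our proof gives no useful bound on $n$.
\end{remark}

\begin{remark}
The hard function always has $f^\ast=0$ and is minimized at the origin. Hence the theorems remain true for rules that know the optimal value, or even a solution. The obstruction lies in the form of the step rather than in a lack of information.
\end{remark}

\section{Concluding remarks} \label{sec:conclusion}
We have shown that no deterministic choice of symmetric regularization terms gives an RNM with unit steps a dimension-free rate better than ${\cal O}(k^{-7/3})$. An accelerated GRNM with the rate ${\cal O}(k^{-3})$ therefore needs an ingredient outside Algorithm~\ref{algo}, such as extrapolation. When a fixed relative residual is tolerated, Lemma~\ref{lem:upper} and Theorem~\ref{th:inexact} show that the optimal exponent is $2$ and that cubic regularization attains it.

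Two questions are not settled here. One is the optimal exponent for exactly solved subproblems, which lies between $2$ and $7/3$. The other is the extent to which randomization, step sizes, or trial evaluations change these bounds. Our deflectors are placed only after the iterate is known, and the proof does not extend to such methods.

\appendix
\section{} \label{app}
Here we prove Lemma~\ref{lem:upper}.
\begin{proof}
Put $\mu\coloneqq L/(1-\tau)$, so that $\xi_k=\mu\|d_k\|d_k$. By (A1) and~\eqref{eq:residual},
\begin{align*}
f(x_{k+1})-f(x_k)&\le\langle\nabla f(x_k)+\nabla^2f(x_k)d_k,d_k\rangle+\tfrac L6\|d_k\|^3\le-\tfrac56L\|d_k\|^3, \\
\|\nabla f(x_{k+1})\|&\le(1+\tau)\|\xi_k\|+\tfrac L2\|d_k\|^2\le3\mu\|d_k\|^2 .
\end{align*}
Hence the iterates stay in the initial level set and $\|d_k\|\le2R$. Convexity gives $f(x_{k+1})-f^\ast\le6\mu R\|d_k\|^2$. For $t_k\coloneqq(f(x_k)-f^\ast)/(24\mu R^3)$, we obtain
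\begin{align*}
t_{k+1}\le1, \qquad t_k-t_{k+1}\ge\tfrac{1-\tau}{4}\,t_{k+1}^{3/2}.
\end{align*}
Since $(1+s)^{-1/2}\le1-s/4$ on $[0,1]$, it follows that $t_{k+1}^{-1/2}\ge t_k^{-1/2}+(1-\tau)/16$ whenever $t_{k+1}>0$. Therefore $t_k\le256(1-\tau)^{-2}k^{-2}$, which is the assertion.
\end{proof}

\end{document}
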